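# Two hidden layers are necessary and sufficient for functional SDE approximation at polynomial cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a neural network has to be in order to map a Brownian path to the strong solution of a stochastic differential equation (SDE) at polynomial cost. The setting is the SDEONet architecture of Eigel and Miranda, with analytic coefficients, any dimension and no commutativity or ellipticity assumption.

ReLU networks with two hidden layers reach root mean square error $\varepsilon$ with size and weights polynomial in $1/\varepsilon$. For every $\delta>0$, a depth that depends only on $\delta$ gives size $O(\varepsilon^{-2-\delta})$, and the exponent $2$ is optimal. One hidden layer does not suffice: for a scalar equation with trigonometric coefficients, it requires more than quasi-polynomially many neurons, whatever the encoder and the weights. The constructions combine a sparse chaos expansion of iterated Itô integrals with a formula that composes many flow maps in a single layer.

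## 1 Introduction

Numerical schemes for SDEs are sequential, since each step needs the result of the previous one. A network that imitates the Euler–Maruyama scheme therefore has a depth proportional to the number of steps, which is of order $\varepsilon^{-2}$ for strong error $\varepsilon$. Functional approximations instead try to evaluate the map from noise to solution in one pass.

The SDEONet of Eigel and Miranda [10] is such an approximation. It feeds Haar coefficients of the Brownian motion into a network that is meant to learn a sparse Wiener chaos expansion. Related models are trained in [18, 20]. The analysis in [10] uses a depth that grows with the accuracy, and it does not give a polynomial size bound. The experiments there, however, use only two hidden layers. We ask whether a fixed depth can be efficient at every accuracy and, if so, which depth is the smallest.

Let $W$ be an $r$-dimensional Brownian motion. After normalising the time horizon, we consider

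$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\quad t\in[0,1].\tag{1.1}$$

The error of an approximation $\tilde X$ is $\hat E=\big(\int_0^1\mathbb E|X_t-\tilde X_t|^2dt\big)^{1/2}$.

This paper contributes:

- a construction of polynomial size with two hidden layers;
- a construction of almost optimal size whose depth is independent of the accuracy and of the equation;
- a lower bound that excludes one hidden layer.

The architecture is recalled in Section 3.2. Its trunk net has one hidden layer in both constructions.

**Theorem 1.1 (Depth and size of SDEONets).** *Let the coefficients of (1.1) be analytic in the sense of Assumption 2.1, and let $\varepsilon\in(0,1/2)$.*

*(i) There is a ReLU SDEONet with $\hat E\le\varepsilon$ whose approximator has two hidden layers. Its size, its number of inputs and the moduli of its weights are at most $\varepsilon^{-C}$, where $C$ depends only on the equation.*

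*(ii) For every $\delta>0$ there is a ReLU SDEONet with $\hat E\le\varepsilon$ and $D(\delta)$ hidden layers whose size and number of inputs are at most $C\varepsilon^{-2-\delta}$. Here $C$ depends on $\delta$ and the equation, while $D(\delta)$ depends only on $\delta$.*

*(iii) Consider the scalar equation*

$$dX_t=-\tfrac12\sin X_t\,dt+\sin X_t\,dW^1_t+(1+\cos X_t)\,dW_t^2,\qquad X_0=0.\tag{1.2}$$

*For all sufficiently small $\varepsilon$, an SDEONet with $\hat E\le\varepsilon$ whose approximator has one hidden layer needs at least*

$$\exp\Big(\exp\big(\tfrac13\sqrt{\log(1/\varepsilon)}\big)\Big)$$

*hidden neurons. This holds for arbitrary Wiener integrals as inputs, arbitrary weights and trunk functions, and every measurable activation of polynomial growth.*

The exponent $2$ in (ii) cannot be lowered even for $X=W$. By the Karhunen–Loève theorem, $p$ trunk functions then leave an error of at least $cp^{-1/2}$.

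To our knowledge, no bound of polynomial size at fixed depth was known for general nonlinear equations of this kind. Emulations of time stepping, such as [8], add layers with every step. Parallel Picard iterations [2] reduce the number of sequential rounds to a polylogarithm. Algebraic rates for sparse approximation in the Lévy–Ciesielski variables [1, 3] use holomorphic dependence on the driving path, whereas with non-commuting noise the solution is not even continuous in the path. For finite automata, constant-depth simulation is available for solvable semigroups and is believed impossible in general [15]. Theorem 1.1 needs no such algebraic condition. The separations between one and two hidden layers in [6, 9, 11] concern specially designed functions in growing dimension. Here the target is the solution of one fixed equation.

Several ideas in the proofs have earlier sources. Lemma 2.2 uses Chen's identity in the manner of the factorial decay estimates of rough path theory [17]. Stochastic Taylor series with analytic coefficients were studied in [5]. Our random time partition is a smoothed form of the greedy partition of [7]. Removing sequential steps by enumerating intermediate states goes back to Nepomnjaščiĭ [19], and Lemma 3.2 is the Maurey–Barron sampling argument [4].

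Section 2 develops the sparse expansion, and Section 3 collects the facts on networks. Theorem 1.1 is proved in Section 4. The proofs of the technical lemmas are in Appendix A.

## 2 SDEs and sparse Wiener chaos

### 2.1 Definitions and notation

We write $|\cdot|$ for the maximum norm on $\mathbb C^d$ and for the Lebesgue measure of a set. The open polydisc with centre $x$ and radius $R$ is $\mathbb D(x,R)$, and $\|\cdot\|_v$ is the norm of $L^v(\mathbb P)$. The increment of $W^a$ over an interval $J$ is $W^a(J)$, and $W^0_t=t$. Constants $c,C>0$ may depend on the equation and on the fixed parameters $\gamma,q,\delta$ introduced below.

**Assumption 2.1.** There are $K>0$, $\rho\in(0,1]$ and $\vartheta\in[0,1]$ with the following property, where $\omega(x)=(1+|x|)^\vartheta$. For every $x\in\mathbb R^d$, the entries of $\mu$ and $\sigma$ extend holomorphically to $\mathbb D(x,\rho\,\omega(x))$ and are bounded there by $K\omega(x)$.

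The case $\vartheta=0$ contains trigonometric polynomials, in particular (1.2), and coefficients given by tanh networks. The case $\vartheta=1$ contains all affine systems, and hence the three test problems of [10]. By Cauchy's estimate the coefficients are globally Lipschitz. Thus $X$ has bounded moments of every order, and $\|X_t-X_s\|_2\le C|t-s|^{1/2}$.

*Remark.* We do not use the factorial bound on the chaos truncation error in [12, Theorem 3.3], on which [10] builds, because it fails as stated. The process $Y_t=4\arctan(e^{W_t})$ solves $dY=\frac12\sin Y\,dt+2\sin(Y/2)\,dW$, which satisfies the hypotheses of that theorem. Factorial decay of the Hermite coefficients would make $w\mapsto\arctan(e^w)$ entire, and it is not. We expand only over short time intervals.

### 2.2 A sparse decomposition of the simplex

Let $0\le t_1<\dots<t_k<1$. Denote by $J_l$ the largest half-open dyadic subinterval of $[0,1)$ that contains $t_l$ and no other $t_i$. These intervals are disjoint and ordered. The parent of $J_l$, if there is one, contains some other $J_i$. Hence every point of the box $B=J_1\times\dots\times J_k$ produces the same box, and the family $\mathcal B_k$ of all such boxes partitions the simplex.

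An iterated Itô integral over one box is a product of increments. The next lemma shows that few boxes carry most of the volume.

**Lemma 2.2 (Summability).** *For $\gamma\in(1/2,1)$ and $k\ge1$,*

$$s_k:=\sum_{B\in\mathcal B_k}|B|^\gamma\le C^kk^{-\gamma k}.$$

*Proof.* Put $s_0=1$ and note that $s_1=1$. For $k\ge2$, each side of a box lies in one half of $[0,1)$. If $i$ sides lie in the left half, the box is a product of rescaled members of $\mathcal B_i$ and $\mathcal B_{k-i}$. Therefore

$$s_k\le2^{-\gamma k}\sum_{i=0}^ks_is_{k-i}.\tag{2.1}$$

The same inequality holds for the finite sums over boxes whose sides all have length at least $2^{-n}$. In those sums we move the terms $i=0$ and $i=k$ to the left, and then let $n\to\infty$. This gives

$$s_k\le(4^\gamma-2)^{-1}\sum_{i=1}^{k-1}s_is_{k-i}.$$

Comparison with the Catalan numbers yields $s_k\le C^k$. So $f(u)=\sum_ks_ku^k$ is finite at some $u_0\in(0,1]$.

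Inequality (2.1) is also true for $k=0,1$, whence $f(u)\le f(2^{-\gamma}u)^2$. Iterating until the argument is at most $u_0$ gives $f(u)\le\exp(Cu^{1/\gamma})$ for $u\ge1$. Now use $s_k\le u^{-k}f(u)$ with $u=k^\gamma$. ∎

Since the sides are disjoint, $|B|\le k^{-k}$. For $\nu\ge0$ let

$$\mathcal B_{k,\nu}=\{B\in\mathcal B_k:\ 2^{-\nu-1}<k^k|B|\le2^{-\nu}\}.$$

Lemma 2.2 implies

$$\#\mathcal B_{k,\nu}\le C^k2^{\gamma\nu},\qquad\sum_{B\in\mathcal B_{k,\nu}}|B|\le C^kk^{-k}2^{-(1-\gamma)\nu}.\tag{2.2}$$

For $k\ge2$, the dyadic sibling of a shortest side $J$ is again a side. Thus $|B|\le|J|^2(k-2)^{-(k-2)}$, with $0^0=1$. It follows that every side of a box in $\mathcal B_{k,\nu}$ satisfies

$$|J|\ge2^{-\nu/2}/(4k).\tag{2.3}$$

### 2.3 Expansion of the flow on a cell

Fix $\gamma\in(1/2,1)$ and integers $M,L\ge1$. A *cell* is a possibly empty interval $I=\hat I\cap[0,t)$, where $\hat I$ is dyadic of length $h_I\le1/M$, together with a cut-off $\nu_I\in\mathbb N$. We transport the boxes affinely from $[0,1)^k$ to $\hat I^k$.

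A word $w\in\{0,\dots,r\}^k$ with $k_0$ zeros has *order* $\ell=k+k_0$. An *atom* of the cell is a pair $\alpha=(w,B)$ with $1\le\ell\le L$, $B\in\mathcal B_{k,\nu}$ and $\nu\le\nu_I$. Its *grade* is $n_\alpha=\ell+\nu$. By (2.2), a cell has at most $C^n$ atoms of grade $n$.

Each atom has $\ell$ factors $y_{\alpha,1},\dots,y_{\alpha,\ell}$. A letter $w_l\ne0$ contributes the factor $\ell\,W^{w_l}(J_l\cap I)$. A letter $w_l=0$ contributes the factor $\ell\,|J_l\cap I|^{1/2}$ twice. We set

$$P_\alpha=\prod_{j=1}^\ell y_{\alpha,j}=\ell^\ell\prod_{l=1}^kW^{w_l}(J_l\cap I),\qquad Y_{w,\nu}=\sum_{B\in\mathcal B_{k,\nu}}P_{(w,B)}.$$

Let $\mathcal L^0$ be the generator of (1.1), let $\mathcal L^a=\sigma_a\cdot\nabla$ for the columns $\sigma_a$ of $\sigma$, and put $F_w=\ell^{-\ell}\mathcal L^{w_1}\cdots\mathcal L^{w_k}\mathrm{id}$. Then

$$|F_w|\le C^\ell\omega(x)\quad\text{on }\mathbb D(x,\rho\,\omega(x)/2),\qquad x\in\mathbb R^d.\tag{2.4}$$

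To see this, rescale by $\omega(x)$ around $x$ and apply Cauchy's estimate at most $\ell$ times, each time reducing the radius by $\rho/(2\ell)$.

We define the *cell map* with an additional complex parameter $z$ that records the grade:

$$\phi^z_I(x)=x+\sum_{\alpha=(w,B)}z^{n_\alpha}F_w(x)P_\alpha,\qquad\phi_I=\phi_I^1.$$

Its distance from the identity will be controlled by a polynomial in the increments. With $\zeta=2^{(1-\gamma)/8}>1$ and a constant $C_1$, let

$$\Xi_I=\sum_{w,\nu}C_1^{2\ell}\zeta^{4\nu}Y_{w,\nu}^2+\sum_\alpha C_1^{-n_\alpha}y_{\alpha,1}^2,\qquad\xi_I=\Xi_I^{1/2}.\tag{2.5}$$

The first sum runs over $1\le\ell\le L$ and $\nu\le\nu_I$.

**Lemma 2.3 (Cell estimates).** *There are constants $C_0,C_1$ such that the following holds for every cell whenever $\beta:=(C_0L/M)^{1/2}\le1/4$.*

*(a) For $x\in\mathbb R^d$, $x'\in\mathbb D(x,\rho\,\omega(x)/2)$ and $|z|\le\zeta$, we have $|\phi_I^z(x')-x'|\le\xi_I\,\omega(x)$. Moreover, $\sum_\alpha C_1^{-n_\alpha}|y_{\alpha,1}|\le\xi_I$.*

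*(b) If $I=[s,s')$, then $\|X_{s'}-\phi_I(X_s)\|_2\le C\beta^L+Ch_I^{1/2}2^{-(1-\gamma)\nu_I/2}$.*

*(c) $\mathbb E\exp(cM\min(\Xi_I,1))\le C$.*

## 3 Deep operator networks

### 3.1 Neural networks

A network with $D$ hidden layers consists of $D+1$ affine maps with the activation applied between them. Its *size* is the number of nonzero weights and biases. Except in Theorem 1.1(iii), the activation is the ReLU. An affine combination of networks with one hidden layer again has one hidden layer. Feeding such networks into another one gives two hidden layers.

We need three standard ways of forming products. In the following lemmas $\epsilon\in(0,1)$, and the exponents $C$ are absolute.

**Lemma 3.1 (Products on an $\ell^1$ ball).** *Let $R\ge1$. There is a network with one hidden layer that is within $\epsilon$ of $y_1\cdots y_k$ on $\{\sum_l|y_l|\le R\}$. Its size, weights and supremum over $\mathbb R^k$ are at most $(e^{k+R}/\epsilon)^C$.*

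**Lemma 3.2 (Products of univariate functions).** *Let $H,R\ge1$, let $f_1,\dots,f_k$ be real functions with $\|f_l\|_{H^1(\mathbb R)}\le H$, and let $U$ be a random vector with $|U|\le R$. There is a network $\mathcal N$ with one hidden layer such that $\|\prod_lf_l(U_l)-\mathcal N(U)\|_2\le\epsilon$. Its size and weights are at most $(2kRH^k/\epsilon)^C$.*

**Lemma 3.3 (Fixed depth).** *For every integer $s\ge2$ there are $D_s$ and $C_s$ such that networks with $D_s$ hidden layers approximate the following uniformly within $\epsilon$:*

*(a) any $f\in C^s([0,1])$, with size $C_s(1+\|f\|_{C^s}/\epsilon)^{2/s}$;*

*(b) the product $y_1\cdots y_k$ on $[-1,1]^k$, with size $C_s^k\epsilon^{-2/s}$.*

### 3.2 SDEONet architecture

Following [10], the *encoder* returns the vector $G$ of Wiener integrals of the first $m$ Haar functions against each component of $W$, where $m$ is a power of two. The *approximator* is a network $\mathcal A:\mathbb R^{rm}\to(\mathbb R^d)^p$, and the *trunk net* is a network $\tau:[0,1]\to\mathbb R^p$. The output is

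$$\tilde X_t=\sum_{j=1}^p\mathcal A_j(G)\,\tau_j(t).$$

The size of the SDEONet is the sum of the sizes of $\mathcal A$ and $\tau$. Every increment of $W$ between points of $m^{-1}\mathbb Z$ is a linear form in $O(\log m)$ entries of $G$, with bounded coefficients.

In our constructions the $\tau_j$ are the hat functions of $p$ equidistant nodes $t_j$. They need one hidden layer and size $O(p)$, and they give

$$\hat E\le Cp^{-1/2}+\max_j\|X_{t_j}-\mathcal A_j(G)\|_2.\tag{3.1}$$

## 4 Convergence analysis

We first outline the proof of Theorem 1.1(i). With $M\asymp\log(1/\varepsilon)$ cells, the flow expands distances by at most $e^{O(\sqrt M)}$, outside a negligible event. It therefore suffices to know intermediate maps on a spatial grid with $e^{O(\sqrt M)}$ points.

Depending on the path, the cells can be grouped into $O(\sqrt M)$ blocks on which the flow is close to a sparse polynomial. The first hidden layer evaluates these polynomials. The second sums over all sequences of grid points at the ends of the blocks. There are $e^{O(\sqrt M\cdot\sqrt M)}=\varepsilon^{-O(1)}$ such sequences.

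### 4.1 Auxiliary results

Fix $q\in\mathbb N$. Let $[0,t)$ be the disjoint union of at most $qM$ consecutive cells, numbered in temporal order. Throughout, $\beta\le1/4$ and $M$ is sufficiently large. Let $\bar X_t$ be the result of applying the cell maps $\phi_1,\phi_2,\dots$ successively to $x_0$.

**Lemma 4.1 (Regularity of compositions).** *There is $C_*$ such that the event*

$$\Omega_*=\Big\{\max_i\xi_i\le\rho/8,\ \ \sum_i\Xi_i\le C_*\Big\}$$

*has probability at least $1-e^{-cM}$. There is also a deterministic number $S=C\sqrt M\ge\sqrt M$ such that the following holds on $\Omega_*$.*

- *We have $1+|\phi_i(x)|\le(1+\xi_i)(1+|x|)$ for real $x$, and $\prod_i(1+\xi_i)\le e^S$.*
- *Every composition $u$ of consecutive cell maps is $e^S$-Lipschitz on $\mathbb R^d$.*
- *For real $x$, such a composition is holomorphic on $\mathbb D(x,e^{-S})$, with $|u-u(x)|\le1$ there.*

*Furthermore,*

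$$\|(X_t-\bar X_t)1_{\Omega_*}\|_2\le Ce^S\sum_i\big(\beta^L+h_i^{1/2}2^{-(1-\gamma)\nu_i/2}\big).\tag{4.1}$$

*Proof.* The $\Xi_i$ are independent. Lemma 2.3(c) and Markov's inequality give

$$\mathbb P(\Omega_*^c)\le CqMe^{-cM\rho^2/64}+C^{qM}e^{-cMC_*}.$$

For large $C_*$ this has the required form. On $\Omega_*$ we have $\sum_i\xi_i\le(qMC_*)^{1/2}$. We can therefore choose $S\ge(4/\rho)\sum_i\xi_i+\log(4/\rho)$.

The growth bound follows from Lemma 2.3(a). By the same lemma and Cauchy's estimate, $\phi_i$ is $(1+4\xi_i/\rho)$-Lipschitz on every polydisc $\mathbb D(x,\rho/4)$ with real centre. It also maps real points to real points. The statements about $u$ follow by induction.

Finally, write the $i$-th cell as $[t_{i-1},t_i)$, and let $u_i$ be the composition of all later cell maps. Then

$$X_t-\bar X_t=\sum_i\big[u_i(X_{t_i})-u_i(\phi_i(X_{t_{i-1}}))\big],$$

and Lemma 2.3(b) gives (4.1). ∎

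Next we write a composition as a sum of products. Define $\kappa_1:\mathbb R\to\mathbb R$ by the following requirement. For $x\in[n,n+1]$, the sum $\sum_{j\in\mathbb Z}f(j)\kappa_1(x-j)$ is the Lagrange interpolant of $f$ at the $2M$ nodes $n-M+1,\dots,n+M$. The function $\kappa_1$ is continuous and supported in $[-M,M]$. Between consecutive integers it is a polynomial with

$$|\kappa_1^{(s)}|\le M(2M)^s,\qquad s\ge0.\tag{4.2}$$

Indeed, the distances from $x$ to the nodes are bounded by $1,1,2,2,\dots,M,M$, and the denominator of each Lagrange polynomial is at least $M!(M-1)!$ in modulus.

Set $\eta=e^{-2S}$ and $\kappa(x)=\prod_{a=1}^d\kappa_1(x_a/\eta)$. Let $\mathcal Y=x_0+\eta\mathbb Z^d$ and $\mathcal Y_R=\{y\in\mathcal Y:1+|y|\le R\}$. By (4.2),

$$\sum_{y\in\mathcal Y}|\kappa(x-y)|\le(2M^2)^d\qquad\text{for all }x\in\mathbb R^d.\tag{4.3}$$

Let $R=e^{O(S)}$, $R'=e^{2S}R$ and $b\le M$. For $y_0\in\mathcal Y_R$ and tables $g_1,\dots,g_b:\mathcal Y_{R'}\to\mathbb R^d$, define

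$$\mathcal C_{y_0}(g_1,\dots,g_b)=\sum_{y_1,\dots,y_b\in\mathcal Y_{R'}}y_b\prod_{k=1}^b\kappa\big(g_k(y_{k-1})-y_k\big).\tag{4.4}$$

**Lemma 4.2 (Composition formula).** *The sum (4.4) has $e^{O(bS)}$ terms and is $e^{O(bS)}$-Lipschitz in the table entries. For arbitrary tables, $|\mathcal C_{y_0}|\le R'(2M^2)^{db}$. On $\Omega_*$, if $g_1,\dots,g_b$ are the compositions of the cell maps over successive blocks of cells, then*

$$|\mathcal C_{y_0}(g_1,\dots,g_b)-g_b\circ\dots\circ g_1(y_0)|\le e^{-M}.$$

*Proof.* The first statements follow from $\#\mathcal Y_{R'}=e^{O(S)}$, (4.2) and (4.3).

For the last statement, consider the sum (4.4) taken over all of $\mathcal Y$. A nonzero term has $|y_k-g_k(y_{k-1})|\le M\eta$ for every $k$. Hence $1+|y_k|\le(1+M\eta)^be^SR\le R'$, and the two sums agree.

Let $u_k=g_b\circ\dots\circ g_{k+1}$, with $u_b=\mathrm{id}$. By Lemma 4.1, $|\partial_a^{2M}u_k|\le(2M)!\,e^{2MS}$ on $\mathbb R^d$. Applying the Lagrange remainder formula in one coordinate at a time gives, for every real $x$,

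$$\Big|u_k(x)-\sum_{y\in\mathcal Y}u_k(y)\kappa(x-y)\Big|\le d(2M^2)^d(M\eta e^S)^{2M}\le e^{-M^{3/2}}.$$

Now sum over $y_b,y_{b-1},\dots,y_1$ in this order, using $u_{k-1}=u_k\circ g_k$. By (4.3), the total error is at most $b(2M^2)^{db}e^{-M^{3/2}}\le e^{-M}$. ∎

### 4.2 Two hidden layers

Let $\gamma=3/4$, let $M$ be a large power of two, and put $L=\lfloor M/(16C_0)\rfloor$. Fix $t\in2^{-M}\mathbb Z\cap[0,1]$. We use the cells $[\frac{i-1}M,\frac iM)\cap[0,t)$ for $1\le i\le M$, each with cut-off $M$. By (4.1),

$$\|(X_t-\bar X_t)1_{\Omega_*}\|_2\le e^{-cM}.\tag{4.5}$$

By (2.3), all factors $y_{\alpha,j}$ are affine functions of $G$ for some $m=e^{O(M)}$.

There are $e^{O(M)}$ atoms in total. Within one atom, each of the at most $2^L$ signed sums of the Brownian increments is a centred Gaussian with variance at most $1/M$. The deterministic factors of the atom sum to at most $2\ell\sqrt{L/M}$. A union bound therefore gives a constant $C$ for which

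$$\Omega'=\Big\{\sum_j|y_{\alpha,j}|\le C\ell\ \text{ for every atom }\alpha\text{, where }\ell\text{ is its order}\Big\}$$

has probability at least $1-e^{-M}$.

We call a random vector *shallow on an event* if, for every $A>0$, some network in $G$ with one hidden layer is within $e^{-AM}$ of it on that event and has size, weights and global supremum at most $e^{C_AM}$. The constant $C_A$ must not depend on $M$, on $t$ or on any other index.

For $0\le i\le j\le M$, let $g_{ij}=\phi_j\circ\dots\circ\phi_{i+1}$ and $E_{ij}=\{\sum_{i<l\le j}\xi_l<\rho/2\}$. For $i\ge j$ we set $g_{ij}=\mathrm{id}$. Take $R=1+|x_0|$ and $R'=e^{2S}R$.

**Lemma 4.3 (First hidden layer).** *Each $\Xi_i$ is shallow on $\Omega'$. For $y\in\mathcal Y_{R'}$ and $i\le j$, the vector $g_{ij}(y)$ is shallow on $\Omega'\cap E_{ij}$.*

*Proof.* Expanding the squares in (2.5) gives $e^{O(M)}$ products with coefficients $e^{O(M)}$. Each product has $O(M)$ factors, whose moduli sum to $O(M)$ on $\Omega'$. So Lemma 3.1 applies to $\Xi_i$.

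For $g_{ij}(y)$, replace the quantities $P_\alpha$ of the cells $i+1,\dots,j$ by independent complex variables $p_\alpha$. Call the resulting composition at $y$ $\Psi(p)$. By (2.4), the orbit of $y$ stays in $\mathbb D(y,\rho\,\omega(y)/2)$ as long as $\sum_\alpha C^{n_\alpha}|p_\alpha|<\rho/2$. On this set $\Psi$ is holomorphic and $|\Psi-y|\le\omega(y)$.

Write $\Psi(p)=y+\sum_{a\ne0}c_ap^a$. For a multi-index $a$, put $k=\sum_\alpha a_\alpha$ and $n(a)=\sum_\alpha a_\alpha n_\alpha\ge k$. Cauchy's estimate with radii $\rho\,C^{-n_\alpha}a_\alpha/(4k)$ gives

$$|c_a|\le\omega(y)\,C^{n(a)}\prod_{\alpha:\,a_\alpha>0}(k/a_\alpha)^{a_\alpha}.\tag{4.6}$$

*Truncation.* On $E_{ij}$, Lemma 2.3(a) shows that $z\mapsto\phi_j^z\circ\dots\circ\phi^z_{i+1}(y)$ is holomorphic for $|z|<\zeta$ and stays within $\omega(y)$ of $y$. Near $z=0$ it equals $\Psi((z^{n_\alpha}P_\alpha)_\alpha)$. Its $n$-th Taylor coefficient is thus $\sum_{n(a)=n}c_aP^a$ for $n\ge1$. Since $\zeta>1$, evaluation at $z=1$ gives

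$$\Big|g_{ij}(y)-y-\sum_{1\le n(a)\le n_*}c_aP^a\Big|\le C\omega(y)\zeta^{-n_*}.$$

This is at most $e^{-AM}/2$ for some $n_*=O_A(M)$.

*Number of terms.* Each cell has at most $C^n$ atoms of grade $n$. For a small constant $u>0$, the number of retained multi-indices is therefore at most

$$u^{-n_*}\prod_\alpha(1-u^{n_\alpha})^{-1}\le C^{n_*+M}.$$

*Size of the terms.* By (4.6),

$$c_aP^a=c_a'\prod_{\alpha:\,a_\alpha>0}\Big(\frac{k\,C_1^{-n_\alpha}y_{\alpha,1}}{a_\alpha}\cdot y_{\alpha,2}\cdots y_{\alpha,\ell}\Big)^{a_\alpha},\qquad|c_a'|\le\omega(y)C^{n_*}.$$

Counted with multiplicity, this product has at most $n_*$ affine factors. On $\Omega'\cap E_{ij}$, the second bound in Lemma 2.3(a) shows that their moduli sum to at most

$$k\sum_\alpha C_1^{-n_\alpha}|y_{\alpha,1}|+Cn(a)\le Cn_*.$$

Applying Lemma 3.1 to every term completes the proof. ∎

*Proof of Theorem 1.1(i).* **Step 1: choosing the blocks.** Define

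$$\Theta_i=\frac4\rho\sum_{l\le i}\big(M^{-1/2}+M^{1/2}\Xi_l\big).$$

These variables are shallow on $\Omega'$, and $\Theta_i-\Theta_{i-1}\ge8\xi_i/\rho$. On $\Omega_*$ we have $\Theta_M\le b$, where $b=\lceil4(1+C_*)\sqrt M/\rho\rceil$.

Let $\psi(u)=\min\{1,u_+,(b+1-u)_+\}$. For $1\le k<b$ and $1\le i\le M$, set

$$\pi_k(i)=\psi(\Theta_i-k)-\psi(\Theta_{i-1}-k),$$

with the first term replaced by $1$ when $i=M$. On $\Omega_*$ all arguments are at most $b$, and $\psi$ is nondecreasing in that range. Hence each $\pi_k$ is a probability vector.

Still on $\Omega_*$, suppose that $\prod_{k<b}\pi_k(i_k)>0$, and put $i_0=0$ and $i_b=M$. For $1\le k\le b$ we then have $\Theta_{i_k-1}<k+1$, and either $\Theta_{i_k}>k$ or $i_k=M$. It follows that $i_0\le i_1\le\dots\le i_b$. If $i_k<i_{k+1}$, it also follows that $\Theta_{i_{k+1}-1}-\Theta_{i_k}<2$. Thus

$$\sum_{i_k<l\le i_{k+1}}\xi_l\le\frac{2\rho}8+\frac\rho8<\frac\rho2.$$

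So all the events $E_{i_ki_{k+1}}$ occur.

**Step 2: the outer function.** Regard the $\Theta_i$ and the table entries $g_{ij}(y)$ as free real variables, and define

$$\Phi(\Theta,g)=\sum_{i_1,\dots,i_{b-1}=1}^M\ \prod_{k=1}^{b-1}\pi_k(i_k)\ \mathcal C_{x_0}\big(g_{i_0i_1},\dots,g_{i_{b-1}i_b}\big).$$

Since $bS=O(M)$, Lemma 4.2 shows that $\Phi$ is $e^{O(M)}$-Lipschitz. It also gives the much smaller bound

$$|\Phi|\le M^bR'(2M^2)^{db}\le e^{C\sqrt M\log M}\quad\text{for all arguments.}\tag{4.7}$$

At the true arguments, $|\Phi(\Theta,g)-\bar X_t|\le e^{-M}$ on $\Omega_*$.

Let $\tilde\Theta$ and $\tilde g$ be the networks of Lemma 4.3 for a sufficiently large constant $A$. On $\Omega_*\cap\Omega'$, replacing $\tilde\Theta$ by $\Theta$ changes $\Phi(\tilde\Theta,\tilde g)$ by at most $e^{-M}$. By Step 1, only blocks for which $E_{ij}$ occurs then have nonzero weight. Replacing $\tilde g$ by $g$ therefore also costs at most $e^{-M}$.

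Off this event we use (4.7). Together with (4.5), we obtain

$$\|X_t-\Phi(\tilde\Theta,\tilde g)\|_2\le e^{-cM}+3e^{-M}+\big(\|X_t\|_4+\sup|\Phi|\big)\,\mathbb P\big((\Omega_*\cap\Omega')^c\big)^{1/4}\le e^{-c'M}.$$

**Step 3: the second hidden layer.** Expand the differences $\pi_k(i_k)$. Then $\Phi$ is a sum of $e^{O(M)}$ products with coefficients $e^{O(M)}$. Each product has at most $(d+1)b$ factors, and each factor is $\psi$ or $\kappa_1$ applied to an affine function of the arguments.

Both $\psi$ and $\kappa_1$ have $H^1$ norm at most $CM^3$. At $(\tilde\Theta,\tilde g)$ the affine functions are bounded by $e^{O(M)}$ everywhere. Lemma 3.2, applied to each product, approximates $\Phi(\tilde\Theta,\tilde g)$ within $e^{-M}$ in $L^2$. It adds one hidden layer, with size and weights $e^{O(M)}$.

We place the resulting networks for all $2^M+1$ values of $t$ in parallel. By (3.1), $\hat E\le Ce^{-cM}$. Choosing $M\asymp\log(1/\varepsilon)$ proves the claim. ∎

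### 4.3 Bounded depth and almost optimal size

With more layers the cells can be made shorter. The Taylor order then drops to $o(\log(1/\varepsilon))$, and the size is governed by the exponent $\gamma$ in Lemma 2.2.

*Proof of Theorem 1.1(ii).* We may assume that $\delta\le1$ and that $\varepsilon$ is small. Choose $\gamma$ close to $1/2$ and $q$ large, so that $\theta=\gamma/(1-\gamma)$ satisfies $2\theta+2/q\le2+\delta$. Put $\Lambda=\log(1/\varepsilon)$. Let $b\in[\Lambda^{1/4},2\Lambda^{1/4})$ and $Q\in[\varepsilon^{-2/q},2\varepsilon^{-2/q})$ be powers of two, and set

$$M=b^5,\qquad L=\lceil10\Lambda/\log\Lambda\rceil.$$

Then $\beta\le\Lambda^{-1/8}$, so $\beta^L\le\varepsilon$. Since $bS=O(\Lambda^{7/8})$, both $C^L$ and $e^{CbS}$ are $\varepsilon^{-o(1)}$. Moreover, $e^{-cM}$ is smaller than every power of $\varepsilon$.

**Step 1: cells.** The output times are $t\in Q^{-q}\mathbb Z\cap[0,1]$. For $0\le j<q$, let $\mathcal F_j$ consist of the at most $2Q^{j+1}$ intervals

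$$[aQ^{-j},\ aQ^{-j}+a'Q^{-j-1}),\qquad0\le a<Q^j,\quad0\le a'\le Q.$$

Expanding $t$ in base $Q$ writes $[0,t)$ as a concatenation of at most one member of each family.

Cut every member of $\mathcal F_j$ into $M$ cells with $h_I=Q^{-j}/M$ and

$$\nu_I=\big\lceil(q-j)\log_2Q/(1-\gamma)\big\rceil.$$

Then $h_I2^{-(1-\gamma)\nu_I}\le Q^{-q}\le\varepsilon^2$. For every output time, (4.1) gives

$$\|(X_t-\bar X_t)1_{\Omega_*}\|_2\le\varepsilon^{1-o(1)}.$$

There are $\varepsilon^{-2-o(1)}$ cells in all. By (2.2), the total number of atoms is at most

$$\sum_{j<q}2Q^{j+1}M\,C^LQ^{(q-j)\theta}\le\varepsilon^{-o(1)}Q^{q\theta+1}\le\varepsilon^{-2-\delta-o(1)}.$$

By (2.3) and $1/(2-2\gamma)\le\theta$, an encoder with $m\le\varepsilon^{-2\theta-o(1)}$ provides all the increments.

**Step 2: tables of the cell maps.** Let $R_n=(1+|x_0|)e^{2S(6-n)}$ for $0\le n\le6$. Fix an output time. Outside an event of probability $e^{-cM}$, all increments within its cells have modulus at most $1$.

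For $y\in\mathcal Y_{R_0}$, the term $F_w(y)P_\alpha$ is a product of at most $L$ increments times a coefficient bounded by $(CL)^LR_0\le\varepsilon^{-11}$. We compute each product of increments within $\varepsilon^{20}$ by Lemma 3.3(b), with $s=\lceil40/\delta\rceil$. This costs $\varepsilon^{-\delta-o(1)}$ per atom.

Next we add up the products that belong to the same cell and word. An affine map with $\varepsilon^{-o(1)}$ weights per cell then returns $\phi_I$ on $\mathcal Y_{R_0}$ within $\varepsilon^5$.

**Step 3: six rounds of composition.** We have

$$\kappa_1(u)=\sum_{n=-M}^{M-1}\Big[\kappa_1\big(n+\min\{1,(u-n)_+\}\big)-\kappa_1(n)\Big].$$

By (4.2) and Lemma 3.3(a), $\kappa_1/M$ can be approximated on $\mathbb R$ within $\varepsilon^{20}$ with size $\varepsilon^{-\delta-o(1)}$. Clip these approximations to $[-1,1]$ and multiply them using Lemma 3.3(b). This evaluates (4.4), for up to $b$ tables and all starting points, within $\varepsilon^{19}$. The size is $\varepsilon^{-\delta-o(1)}$, and the depth depends only on $s$.

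Round $n$ turns tables on $\mathcal Y_{R_{n-1}}$ into tables on $\mathcal Y_{R_n}$. Since $M=b^5$, five rounds with groups of $b$ maps give the table of every member of every $\mathcal F_j$. A sixth round, with at most $q\le b$ maps, gives $\bar X_t$ for every output time. In total, $\varepsilon^{-2-o(1)}$ compositions are performed.

By Lemma 4.2, on $\Omega_*$ each round multiplies the existing error by at most $\varepsilon^{-o(1)}$ and adds at most $e^{-M}+\varepsilon^{19}$. Finally, we clip the outputs to $[-R_0,R_0]^d$, which contains $\bar X_t$ on $\Omega_*$. The exceptional events then contribute at most $CR_0e^{-cM}$ to the $L^2$ error.

By (3.1), $\hat E\le\varepsilon^{1-o(1)}$. The size is at most $\varepsilon^{-2-2\delta-o(1)}$, and the depth depends only on $\delta$. Applying this with $\varepsilon^{1+\delta}$ in place of $\varepsilon$ and renaming $\delta$ proves the claim. ∎

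### 4.4 One hidden layer

We construct a test function that correlates with the solution of (1.2) but is almost orthogonal to every sum of few ridge functions.

*Proof of Theorem 1.1(iii).* By Itô's formula, the solution is

$$X_t=2\arctan\big(e^{W_t^1}Z_t\big),\qquad Z_t=\int_0^te^{-W_s^1}\,dW_s^2.$$

If $\hat E\le\varepsilon$, there is $t\in[1/2,1]$ with $\|X_t-\tilde X_t\|_2\le\sqrt2\,\varepsilon$. In particular, $\|\tilde X_t\|_2\le\pi+1$. With $N\ge1$ hidden neurons, $\tilde X_t$ is a sum of $N$ square integrable random variables, each of which is a function of a single Wiener integral. For large $\lambda$, put $T_\lambda=\sin(\lambda Z_t)$.

**Step 1: correlation with the solution.** Given $W^1$, the variable $Z_t$ is a centred Gaussian with variance $V=\int_0^te^{-2W_s^1}ds$. For $a,u>0$,

$$\arctan(az)=\int_0^\infty e^{-u/a}\,\frac{\sin uz}u\,du,\qquad\mathbb E\big[\sin(uZ_t)\,T_\lambda\mid W^1\big]=\tfrac12e^{-V(u-\lambda)^2/2}\big(1-e^{-2Vu\lambda}\big)\ge0.$$

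By this positivity, we can bound $\mathbb E[X_tT_\lambda]$ from below by restricting to $u\in[\lambda,\lambda+1]$ and to the event

$$\Big\{\sup_{s\le t}\big|W^1_s-(s/t)\log\lambda\big|\le1\Big\}.$$

By the Cameron–Martin formula and symmetry, this event has probability at least $ce^{-\log^2\lambda}$. On it, $e^{W_t^1}\ge\lambda/e$ and $c\lambda^{-2}\le V\le e^2$. Hence

$$\mathbb E[X_tT_\lambda]\ge c\lambda^{-1}e^{-\log^2\lambda}\ge e^{-2\log^2\lambda}.\tag{4.8}$$

**Step 2: operator norm.** Regard square integrable functions of $(W^1,W^2)$ as kernels of operators between the $L^2$ spaces of the two paths. Let $\mathcal K$ have kernel $e^{i\lambda Z_t}$, and let $\bar W^1$ be an independent copy of $W^1$. Then

$$\|\mathcal K\|_{\rm op}^4\le\|\mathcal K\mathcal K^*\|_{\rm HS}^2=\mathbb E\exp\Big(-\lambda^2\int_0^t\big(e^{-W_s^1}-e^{-\bar W_s^1}\big)^2ds\Big).$$

Restrict the integral to $[0,h]$, where $h=\lambda^{-1/2}$. Except with probability $Ce^{-c/h}$, both paths stay in $[-1,1]$ on this interval. The integrand is then at least $e^{-2}(W_s^1-\bar W_s^1)^2$.

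For a standard Brownian motion $B$, the classical formula $\mathbb E\exp(-\frac{a^2}2\int_0^hB_s^2ds)=(\cosh ah)^{-1/2}$ holds. Applying it with $a=2\lambda/e$ gives

$$\|T_\lambda\|_{\rm op}\le\|\mathcal K\|_{\rm op}\le Ce^{-c\sqrt\lambda}.\tag{4.9}$$

**Step 3: correlation with the network.** Let $\Pi_n$ be the projection onto the Wiener chaoses of order at most $n$. It maps a function of one Wiener integral to a polynomial of degree at most $n$ in that integral. The integral is a function of $W^1$ plus a function of $W^2$. Hence $\Pi_n\tilde X_t$ has rank at most $N(n+1)$ as a kernel, and its trace norm is at most $\sqrt{N(n+1)}\,\|\tilde X_t\|_2$.

The Malliavin derivative of $Z_t$ at time $s\le t$ has the components $-(Z_t-Z_s)$ and $e^{-W_s^1}$. Thus $\mathbb E\|DT_\lambda\|^2\le C\lambda^2$, which implies $\|T_\lambda-\Pi_nT_\lambda\|_2\le C\lambda/\sqrt n$. Combining these bounds with (4.8) and (4.9) gives

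$$e^{-2\log^2\lambda}\le\sqrt2\,\varepsilon+\frac{C\lambda}{\sqrt n}+C\sqrt{Nn}\,e^{-c\sqrt\lambda}.$$

Choose $\lambda>1$ with $e^{-2\log^2\lambda}=4\varepsilon$, and let $n=\lceil\varepsilon^{-3}\rceil$. For small $\varepsilon$ we obtain $N\ge c\varepsilon^5e^{c\sqrt\lambda}$. Since $\log\sqrt\lambda=\big(\frac18\log\frac1{4\varepsilon}\big)^{1/2}$ and $8^{-1/2}>1/3$, the claim follows. ∎

## 5 Conclusion

For SDEs satisfying Assumption 2.1, two is the smallest number of hidden layers that always permits polynomial size. At a fixed larger depth, the size comes within an arbitrarily small power of the optimum $\varepsilon^{-2}$. Thus strong solutions can be approximated in a bounded number of parallel steps, with almost the same total work as the Euler–Maruyama scheme.

The results concern the existence of networks and make no claim about training. The exponent in Theorem 1.1(i) depends on the equation and has not been optimised. In part (ii) the depth and the exponent are independent of the dimension, but we do not prove a polynomial bound in $d$ for the prefactor. Analyticity is used throughout the upper bounds, and we do not know whether fixed depth suffices for merely smooth coefficients.

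## A Proofs of auxiliary results

*Proof of Lemma 2.3.* Write $h=h_I$. Consider the iterated Itô integral with word $w$ over a subset $A$ of the simplex in $\hat I^k$. Integrating first over the $k_0$ time variables leaves a nonnegative deterministic kernel. This kernel is bounded by $h^{k_0}/k_0!$ and has integral $|A|$. By the Itô isometry, the second moment of the iterated integral is at most $|A|h^{k_0}/k_0!$.

Using (2.2) and $k^kk_0!\ge k!\,k_0!\ge(\ell/2e)^\ell$, we get

$$\mathbb EY_{w,\nu}^2\le(C\ell h)^\ell\,2^{-(1-\gamma)\nu}\qquad\text{for all }\nu\ge0.\tag{A.1}$$

The same estimate shows that $\sum_{\nu\ge0}Y_{w,\nu}$ converges in $L^2$ to $\ell^\ell$ times the full iterated integral over $I$. Note that there are at most $(r+1)^\ell$ words of order $\ell$.

(a) By (2.4) and the Cauchy–Schwarz inequality,

$$\frac{|\phi_I^z(x')-x'|}{\omega(x)}\le\sum_{w,\nu}C^\ell\zeta^{\ell+\nu}|Y_{w,\nu}|\le\xi_I\Big(\sum_{w,\nu}(C\zeta/C_1)^{2\ell}\zeta^{-2\nu}\Big)^{1/2}.$$

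Choose $C_1$ so large that the last sum and $\sum_\alpha n_\alpha^2C_1^{-n_\alpha}$ are both at most $1$. The second bound then also follows from the Cauchy–Schwarz inequality.

(b) Apply the Itô–Taylor expansion [14, Theorem 5.5.1] with all words of order at most $L$. Its main part is $X_s+\sum_wF_w(X_s)\sum_{\nu\ge0}Y_{w,\nu}$. Its remainder consists of iterated integrals with words of order $L+1$ or $L+2$, whose innermost integrand is $\ell^\ell F_w(X_\cdot)$.

Suppose that an adapted innermost integrand has $L^2$ norm at most $1$. Then its iterated integral of order $\ell$ over a time $u$ has norm at most $(2u)^{\ell/2}/\sqrt{\ell!}$. This follows by induction, with the Itô isometry for nonzero letters and Minkowski's inequality for zeros. By (2.4), the norm of the remainder is therefore at most

$$\sum_{\ell=L+1}^{L+2}(C\ell h)^{\ell/2}\le C\beta^L,$$

provided that $C_0$ is large. By (A.1) and independence of $X_s$ from the increments on $I$, the terms with $\nu>\nu_I$ contribute at most

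$$2^{-(1-\gamma)\nu_I/2}\sum_{\ell=1}^L(C\ell h)^{\ell/2}\le Ch^{1/2}2^{-(1-\gamma)\nu_I/2}.$$

Here we used $C\ell h\le1/16$, which again holds for large $C_0$.

(c) Write $\Xi_I=\sum_{\ell=1}^L\Xi^{(\ell)}$ by grouping the first sum in (2.5) by order and adding the second sum to $\Xi^{(1)}$. A Gaussian polynomial $Y$ of degree at most $\ell$ satisfies $\|Y^2\|_v\le(2v)^\ell\,\mathbb EY^2$ for $v\ge1$ [13, Theorem 5.10]. With (A.1), this gives

$$\|\Xi^{(\ell)}\|_v\le(C_2\ell v/M)^\ell,$$

where $C_2$ does not depend on $C_0$. We take $C_0\ge C_2$.

Let $1\le u\le M$ and $c_2=1/(2eC_2)$. By Markov's inequality,

$$\mathbb P\big(\Xi^{(\ell)}>2^{-\ell}u/M\big)\le\Big[\frac Mu\Big(\frac{2C_2\ell v}M\Big)^\ell\Big]^v.$$

For $\ell\le c_2u$, the choice $v=c_2u/\ell$ bounds this by $e^{-c_2u}$. For $\ell>c_2u$, the choice $v=1$ bounds it by $2C_2\ell\,8^{1-\ell}$. Summing over $\ell$ yields $\mathbb P(M\Xi_I>u)\le Ce^{-cu}$ for $1\le u\le M$, which implies (c). ∎

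*Proof of Lemma 3.1.* We use the polarisation identity

$$y_1\cdots y_k=2^{-k}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\,\frac{(e\cdot y)^k}{k!}.\tag{A.2}$$

On $[-R,R]$, the function $u^k/k!$ and its derivative are bounded by $\exp(R)$. Replace this function by its piecewise linear interpolant with mesh size of order $\epsilon\exp(-R)$, continued by constants outside the interval. The interpolant needs one ReLU per node. ∎

*Proof of Lemma 3.2.* Write $f_l(u)=\int\hat f_l(v)e^{ivu}dv$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\int|\hat f_l|\le H,\qquad\int_{|v|>V}|\hat f_l|\le HV^{-1/2}.$$

Hence the product is uniformly within $kH^kV^{-1/2}$ of $A\,\mathbb E\cos(v\cdot u+\varphi)$, for some $A\le H^k$ and a random pair $(v,\varphi)\in[-V,V]^k\times[0,2\pi]$.

An average of $n$ independent samples has mean square error at most $A^2/n$ at every $u$. Some realisation therefore satisfies this bound under the law of $U$. Finally, replace the cosine by a piecewise linear interpolant on the interval of radius $kVR+2\pi$. All three errors are at most $\epsilon/3$ when $V$, $n$ and the inverse mesh size are suitable polynomials in $kH^k/\epsilon$. ∎

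*Proof of Lemma 3.3.* The one-dimensional case of [16, Theorem 1.1] provides, for every integer $n\ge1$, a ReLU network with depth depending only on $s$, width at most $C_sn\log(2n)$ and uniform error at most $C_s\|f\|_{C^s}n^{-2s}$. Its size is at most $C_sn^4$, which proves (a).

For (b), write each power in (A.2) as $(k^k/k!)\,u^k$ with $u=e\cdot y/k\in[-1,1]$. The function $u^k$ has $C^s$ norm at most $k^s$ on this interval. Approximate it within $\epsilon\exp(-k)$ by part (a), after an affine change of variable. ∎
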